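# Which Subsets Can Be Complimentary in Successive Omniscience?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set of users is complimentary if it can attain local omniscience first without raising the sum-rate needed for global omniscience. We ask which families of sets occur as the full list of complimentary subsets of a source. In the asymptotic model we give a complete answer. Counting the singletons and the ground set as members, a family occurs if and only if it is closed under unions of intersecting members and splits as a product along a partition of the users. This can be checked in time polynomial in the length of the list, and every such family is realized by a linear source over every finite field. In the non-asymptotic model with integer-valued entropies, the question contains matroid representability. For each simple connected matroid with at least three elements, we construct a family that is realized by a linear source over a finite field exactly when the matroid is representable over that field. The family is realized by a source with integer entropies exactly when the matroid is entropic. By a theorem of Kühne and Yashfe, realizability by a source with integer entropies is therefore undecidable.

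## I. Introduction

In communication for omniscience (CO), introduced by Csiszár and Narayan [1], users who observe different components of a source broadcast messages until each of them knows the whole source. The rates are real in the *asymptotic model*. They are integers in the *non-asymptotic model*, which covers finite linear sources and the exchange of packets [2].

In successive omniscience (SO) [3], a subset of the users attains omniscience among themselves first, while the others listen. The subset is *complimentary* if this costs nothing in the total sum-rate. Chan et al. [3] showed that the property is decided by comparing the multivariate mutual information (MMI) of the subset with that of the whole system. Ding, Kennedy and Sadeghi [4] gave a polynomial time algorithm that finds one complimentary subset, and later work [5] finds a nested sequence of them. For a five-user source, [4, Example III.4] also lists all the nontrivial complimentary subsets: there are four in the asymptotic model and eighteen in the non-asymptotic model. Such a list records every possible first stage of SO. Which lists can occur?

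We know of no earlier treatment of this question, but two results are close to it. First, the sets whose MMI reaches a given threshold are closed under unions of intersecting members [6, Corollary 5.1]. This is the basis of info-clustering [7]. Second, Dugowson [8] proved a converse at threshold zero: in our terms, every family with this closure property is the family of sets of positive MMI for some source. In SO, however, the threshold is set by the MMI of the whole system. This imposes further constraints, and they are very different in the two models.

In this paper, we show that the asymptotic model needs exactly one more condition, a product structure along a partition (Theorem III.1). Polymatroids, general sources and linear sources over any one finite field all give the same families, while packet sources give fewer. For the non-asymptotic model, we show that the list of complimentary subsets can force a group of users to carry any prescribed simple matroid (Lemma IV.1). Realizability by linear sources then depends on the field (Theorem IV.2). Combining the construction with the theorems of Kühne and Yashfe [9], [10], we find that realizability by sources with integer entropies is undecidable (Corollary IV.3). Matroids have been encoded in communication problems before, notably in network coding [11]. The difficulty here is that the list prescribes no entropy values. It only says on which side of one unknown threshold each MMI lies.

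## II. System Model

Let $V$ be a set of $n\ge2$ users. User $i$ observes the component $\mathsf Z_i$ of a source $\mathsf Z_V$ with finite alphabets. For $X\subseteq V$ we write $H(X)$ for the entropy of $\mathsf Z_X$, and we abbreviate $X\cup\{u\}$ and $X\setminus\{u\}$ to $X+u$ and $X-u$. The function $H$ is a *polymatroid*: it is monotone and submodular, and $H(\emptyset)=0$. Conditional mutual information $I(A;B\mid C)$ is defined by the usual formula for any polymatroid. A source is *integral* if all its entropies are integers in the chosen base of logarithms.

### A. Complimentary Families

Let $\Pi(X)$ be the set of partitions of $X$, and let $\Pi'(X)$ consist of those with at least two blocks. A partition *cuts* a set if the set meets more than one block. The *gap* of $\mathcal P\in\Pi(X)$ and the MMI of $X$ are
$$
\Delta(\mathcal P)=\sum_{C\in\mathcal P}H(C)-H(X),\qquad 
I(X)=\min_{\mathcal P\in\Pi'(X)}\frac{\Delta(\mathcal P)}{|\mathcal P|-1},
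$$
with $I(\{i\})=+\infty$. In terms of the *total correlation* $T(X)=\sum_{i\in X}H(i)-H(X)$, the gap equals $T(X)-\sum_{C\in\mathcal P}T(C)$.

For $|X|\ge2$, the minimum sum-rate for omniscience in $X$ is $H(X)-I(X)$ in the asymptotic model. For integer-valued $H$, it is $H(X)-\lfloor I(X)\rfloor$ in the non-asymptotic model. The set $X$ is complimentary if and only if $I(X)\ge I(V)$ in the first model, and if and only if $\lfloor I(X)\rfloor\ge\lfloor I(V)\rfloor$ in the second ([3, Theorems 4.2 and 5.2], [4, Theorem III.2]). We take these criteria as definitions, for sources and polymatroids alike. With
$$
\mathcal B_\gamma(H)=\{X\subseteq V: X\ne\emptyset,\ I(X)\ge\gamma\},
$$
the *complimentary families* are
$$
\mathcal C_{\rm ACO}(H)=\mathcal B_{I(V)}(H),\qquad 
\mathcal C_{\rm NCO}(H)=\mathcal B_{\lfloor I(V)\rfloor}(H).
$$
The second is defined only for integer-valued $H$. Both contain $V$ and the singletons.

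A *building set* on $V$ is a family of nonempty subsets that contains the singletons and the union of any two intersecting members [12]. Its maximal members inside a set $X$ form a partition of $X$.

For a fixed $\gamma$, put $f(X)=H(X)-\gamma$ and $f[\mathcal P]=\sum_{C\in\mathcal P}f(C)$. Then $X\in\mathcal B_\gamma$ if and only if $f(X)\le f[\mathcal P]$ for all $\mathcal P\in\Pi(X)$. This is the Dilworth truncation criterion of [4, Corollary III.3]. The following facts are standard (see [6], [13]), and Appendix A proves them for completeness.

**Lemma II.1.** *Let $H$ be a polymatroid and $\gamma$ a real number.*

*(a) Let $X\in\mathcal B_\gamma$, $X\subseteq Y$ and $\mathcal P\in\Pi(Y)$. Merging the blocks of $\mathcal P$ that meet $X$ does not increase $f[\mathcal P]$.*

*(b) $\mathcal B_\gamma$ is a building set.*

*(c) Let $Y$ be a disjoint union of members $K_1,\dots,K_p$ of $\mathcal B_\gamma$. To decide whether $Y\in\mathcal B_\gamma$, it suffices to test the partitions that cut no $K_i$. In particular, for $p=2$, $Y\in\mathcal B_\gamma$ if and only if $I(K_1;K_2)\ge\gamma$.*

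### B. Linear, Packet and Parity Sources

In a *linear source* over a finite field $\mathbb F$, each $\mathsf Z_i$ is a linear function of one uniformly random vector. We identify $\mathsf Z_i$ with its space of linear forms, so that entropy in base $|\mathbb F|$ is dimension. If all these entropies are multiples of $c$, we may instead take a packet of $c$ symbols as the unit of entropy and rate. We then call the source *$c$-linear*. In a *packet source*, each user observes a subset of a collection of independent uniform packets.

The *parity source of weight $\omega$* on a set $A$, $|A|\ge2$, gives each user of $A$ a vector of $\omega$ symbols from a finite abelian group. The vectors are uniform subject to having sum zero. With one symbol as the unit,
$$
H(X)=\omega\big(|A\cap X|-[A\subseteq X]\big),\qquad T(X)=\omega\,[A\subseteq X],
$$
where $[\cdot]$ is the indicator. When independent sources are combined, their gaps add, and each gap is nonnegative.

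## III. The Asymptotic Model

### A. Necessary and Sufficient Condition

Let $\mathcal B$ be a building set and $\mathcal P=\{C_1,\dots,C_m\}\in\Pi'(V)$. We say that $\mathcal B$ *splits along* $\mathcal P$ if there are families $\mathcal A_j\subseteq\{A\in\mathcal B:A\subseteq C_j\}$ such that
$$
\{X\in\mathcal B:\mathcal P\text{ cuts }X\}=\{A_1\cup\dots\cup A_m: A_j\in\mathcal A_j\text{ for all }j\}.\tag{1}
$$
Thus a member either lies inside one block, or is obtained by choosing one admissible part from every block. The choices in different blocks do not constrain each other.

**Theorem III.1.** *For a family $\mathcal B$ of subsets of $V$, the following are equivalent.*

*(a) $\mathcal B=\mathcal C_{\rm ACO}(H)$ for some polymatroid $H$.*

*(b) $\mathcal B$ is a building set that contains $V$ and splits along some $\mathcal P\in\Pi'(V)$.*

*(c) Over every finite field there is a linear source with $\mathcal C_{\rm ACO}=\mathcal C_{\rm NCO}=\mathcal B$.*

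*In particular, (b) characterizes the complimentary families of sources in the asymptotic model.*

Appendix B contains the proof. For necessity, $\mathcal P$ is a minimizer in the definition of $I(V)$ with the fewest blocks. The family $\mathcal A_j$ consists of the complimentary subsets of $C_j$ that retain all the information $C_j$ has about the other users. For sufficiency, we place parity sources inside the blocks, in the manner of [8]. We then link the blocks by secrets that are shared additively within each member of $\mathcal A_j$, as in [14].

**Example III.2.** The nontrivial asymptotic complimentary subsets in [4, Example III.4] are $\{1,2\}$, $\{1,5\}$, $\{1,2,5\}$ and $\{1,3,4,5\}$. This family splits along $\{\{1,2,5\},\{3\},\{4\}\}$, with $\mathcal A_1=\{\{1,5\},\{1,2,5\}\}$, $\mathcal A_2=\{\{3\}\}$ and $\mathcal A_3=\{\{4\}\}$.

**Example III.3.** On $V=\{1,2,3,4\}$, consider the building set whose nontrivial members are $\{1,2,3\}$ and $\{1,2,4\}$. The blocks of a splitting partition must be members, by (1) applied to $V$. The partition into singletons fails because $\{1,2,3\}$ misses a block. A partition with a triple as a block fails because $\{1,2\}$ is not a member. So this family never occurs in the asymptotic model.

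It does occur in the non-asymptotic model. Parity sources of weight 2 on the two triples give $I(V)=4/3$, MMI 1 on both triples, and MMI 0 on every other nontrivial subset.

Splitting is a condition on the whole system. It places no restriction on the subsets that avoid one given user.

**Corollary III.4.** *If $z\in V$ and $\mathcal B'$ is any building set on $V-z$, then $\mathcal B'\cup\{\{z\},V\}$ satisfies the conditions of Theorem III.1.*

Indeed, take $\{z\}$ and the maximal members of $\mathcal B'$ as the blocks, and put $\mathcal A_j=\{C_j\}$.

### B. Packet Sources

Linear sources cannot be replaced by packet sources in Theorem III.1.

**Lemma III.5.** *Arrange nine users of a packet source in a $3\times3$ array. If all rows and columns belong to $\mathcal B_\gamma$, then so does the union of some two rows or of some two columns.*

See Appendix C for the proof. The building set generated by the rows and columns contains no such union. Corollary III.4 therefore gives a family on ten users that is realized by a binary linear source, but by no packet source in either model.

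### C. Complexity

Suppose $\mathcal B$ is given as a list. The building set property is checked on pairs of members. If $V\in\mathcal B$ and $\mathcal B$ splits along $\mathcal P$, then any block $C$ is a member, and the other blocks are the maximal members inside $V\setminus C$. So there are at most $|\mathcal B|$ candidates for $\mathcal P$.

For each candidate, we check that every member cut by $\mathcal P$ meets every block in a member of $\mathcal B$. We then check that the number of cut members is the product, over the blocks, of the numbers of their distinct intersections with the block. Together these checks are equivalent to (1). Realizability in the asymptotic model is thus decidable in time polynomial in the length of the list.

## IV. The Non-asymptotic Model

Theorem III.1 and Example III.3 show that rounding the threshold enlarges the class of realizable families. We now show that the larger class encodes matroids.

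We use the matroid terminology of [15]. A matroid with rank function $\rho$ is *$c$-linear* over $\mathbb F$ if there are subspaces $W_g$ of an $\mathbb F$-vector space with $\dim\sum_{g\in X}W_g=c\rho(X)$ for all $X$. The case $c=1$ is ordinary representability. A matroid is *entropic* if $\lambda\rho$ is the entropy function of some discrete random variables for some $\lambda>0$.

### A. A Family That Determines Entropies

Let $M$ be a simple matroid on $E=\{a_1,\dots,a_\ell\}$, $\ell\ge2$, with rank function $\rho$ and nullity $\nu(X)=|X|-\rho(X)$. Put $E_j=\{a_1,\dots,a_j\}$ and $\nu_j=\nu(E_j)-\nu(E_{j-1})\in\{0,1\}$.

The ground set $V$ consists of $E$, three users $v,v',y$, users $w_j$ for $2\le j\le\ell$, and users $z_{ij}$ for $1\le i<j\le\ell$. Let $H_M(X)$ be $\rho(X\cap E)$ plus the entropies of the following parity sources.

| Type | Set $A$ | Weight $\omega(A)$ |
|---|---|---|
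| 1 | $\{v,v',a_1\}$, and $\{v,v',w_j\}$ for $j\ge2$ | $2$ |
| 2 | $\{a_1,w_j,a_j\}$ for $j\ge2$ | $2-\nu_j$ |
| 3 | $\{a_i,a_j,z_{ij}\}$ for $i<j$ | $2$ |
| 4 | $\{v,v',a_2,y\}$ | $3$ |

This is an integer-valued polymatroid, and the family $\mathcal B(M)=\mathcal B_1(H_M)$ can be computed from $M$.

**Lemma IV.1.** *We have $\mathcal C_{\rm NCO}(H_M)=\mathcal B(M)$. Conversely, let $H$ be any integer-valued polymatroid on $V$ with $\mathcal C_{\rm NCO}(H)=\mathcal B(M)$, and let $k=\lfloor I(V)\rfloor$ be its threshold. Then*
$$
H(X)=\rho(X)+(k-1)+\sum_{a\in X}\big(H(a)-k\big)\qquad\text{for all }\emptyset\ne X\subseteq E.\tag{2}
$$

So the list of complimentary subsets determines $H$ on $E$ up to a constant and a modular function. This freedom is unavoidable, since adding packets known to all users or to a single user does not change the list.

The proof, given in Appendix D, is a counting argument. If $X$ is not complimentary but $X+u$ is, integrality forces $u$ to add at least two units of a suitably normalized correlation. The construction forces $2n-3$ units in total, while $I(V)<k+1$ permits no more than $2n-3$. Every inequality in the count is therefore tight. The count is modeled on that for minimally rigid plane graphs [16].

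Even in this model, some building sets containing $V$ do not occur. If a second user is attached in the same way as $y$, Steps 1 and 2 of Appendix D give $2n-2\le2n-3$. The resulting family $\mathcal B_1$ is then not $\mathcal C_{\rm NCO}$ of any integer-valued polymatroid.

### B. Matroid Representability and Undecidability

**Theorem IV.2.** *From a simple connected matroid $N$ on a set $G$ with $|G|\ge3$, one can compute a family $\mathcal F_N$ of subsets of a set of $O(|G|^2)$ users with the following properties.*

*(a) $\mathcal F_N$ is $\mathcal C_{\rm NCO}$ of an integer-valued polymatroid.*

*(b) For every finite field $\mathbb F$ and every $c\ge1$, $\mathcal F_N$ is $\mathcal C_{\rm NCO}$ of a $c$-linear source over $\mathbb F$ if and only if $N$ is $c$-linear over $\mathbb F$.*

*(c) For every integer $q\ge2$, $\mathcal F_N$ is $\mathcal C_{\rm NCO}$ of a source that is integral in base $q$ if and only if $N$ is entropic.*

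We prove this in Appendix E. Kühne and Yashfe showed that no algorithm decides whether a given matroid is entropic [9, Theorem 1.2]. They also showed that, for any fixed field, no algorithm decides whether a given matroid is $c$-linear over it for some $c$ [10, Theorem 1.3]. Appendix F deduces the following.

**Corollary IV.3.** *No algorithm decides whether a given list of subsets is $\mathcal C_{\rm NCO}$ of a source whose entropies in bits are integers. For any fixed finite field $\mathbb F$, no algorithm decides whether the list is $\mathcal C_{\rm NCO}$ of a $c$-linear source over $\mathbb F$ for some $c$.*

**Example IV.4.** Take $c=1$. If $N$ is the Fano matroid, $\mathcal F_N$ is realized by a linear source over $\mathbb F$ exactly when $\mathbb F$ has characteristic 2. For the non-Fano matroid the condition is odd characteristic, and for the uniform matroid $U_{2,r}$ it is $|\mathbb F|\ge r-1$ [15]. The Vámos matroid is not entropic [17], so its family is consistent with all Shannon inequalities but is realized by no integral source. By Theorem III.1, none of these effects occurs in the asymptotic model.

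## V. Conclusion

We determined the families of complimentary subsets in the asymptotic model: they are the building sets that contain the ground set and split along a partition. In the non-asymptotic model, the families of linear sources depend on the field, and the families of integral sources have no computable characterization.

Two cases remain open. Our undecidability proof needs either nonlinear sources or an unspecified packet length, so it does not cover linear sources with $c=1$ over a fixed field. For packet sources, Lemma III.5 gives one additional constraint, but we do not have a combinatorial description of all the constraints.

## Appendix A: Proof of Lemma II.1

(a) Let $C_1,\dots,C_p$ be the blocks that meet $X$. Put $Y_0=X$ and $Y_j=Y_{j-1}\cup C_j$. Since $Y_{j-1}\cap C_j=X\cap C_j$, submodularity gives $f(Y_j)\le f(Y_{j-1})+f(C_j)-f(X\cap C_j)$. Summing over $j$,
$$
f(Y_p)\le\sum_jf(C_j)+f(X)-\sum_jf(X\cap C_j)\le\sum_jf(C_j),
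$$
where the last step uses $X\in\mathcal B_\gamma$.

(b) Let $X,Y\in\mathcal B_\gamma$ intersect, and let $\mathcal P\in\Pi(X\cup Y)$. Merging along $X$ and then along $Y$ leaves a single block. Hence $f(X\cup Y)\le f[\mathcal P]$.

(c) Merging along $K_1,\dots,K_p$ in turn converts any partition of $Y$ into one that cuts no $K_i$, without increasing $f$. ∎

## Appendix B: Proof of Theorem III.1

Clearly (c) implies (a).

### (a) implies (b)

Let $\gamma=I(V)$ and $\mathcal B=\mathcal B_\gamma$. This is a building set containing $V$. Among the partitions in $\Pi'(V)$ with $f[\mathcal P]=f(V)$, choose $\mathcal P=\{C_1,\dots,C_m\}$ with the fewest blocks. For $X\subseteq V$ write $X_j=X\cap C_j$ and
$$
\tau(X)=\sum_jH(X_j)-H(X).
$$
For $S\subseteq C_j$,
$$
\tau(X\cup S)-\tau(X)=I(S;X\setminus C_j\mid X_j)\ge0.\tag{3}
$$
Thus $\tau$ is monotone. Also $\tau(V)=(m-1)\gamma$.

We claim that a set $X$ cut by $\mathcal P$ belongs to $\mathcal B$ if and only if
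$$
X_j\in\mathcal B\ \text{ for all }j,\qquad\text{and}\qquad\tau(X)=\tau(V).\tag{4}
$$

Suppose $X\in\mathcal B$. Merging the blocks that meet $X$ gives a partition $\mathcal P'$ with fewer blocks and $f[\mathcal P']\le f(V)$. Equality holds because $V\in\mathcal B$, so $\mathcal P'=\{V\}$ by the choice of $\mathcal P$. Hence every $X_j$ is nonempty. Now $X\in\mathcal B$ gives $\tau(X)\ge(m-1)\gamma=\tau(V)$. By monotonicity equality holds, that is, $f(X)=\sum_jf(X_j)$. If some $X_j$ were not in $\mathcal B$, refining $X_j$ would give a partition of $X$ of value less than $f(X)$. This proves (4).

Conversely, assume (4), so that again $f(X)=\sum_jf(X_j)$. By Lemma II.1(c), we need only test the partitions $\{X\cap D:D\in\mathcal P'\}$, where $\mathcal P'$ is coarser than $\mathcal P$. For $D\in\mathcal P'$, the inequality $\tau(X\cap D)\le\tau(D)$ says that
$$
f(X\cap D)-\sum_{j:\,C_j\subseteq D}f(X_j)\ \ge\ f(D)-\sum_{j:\,C_j\subseteq D}f(C_j).
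$$
Summing over $D$ gives $\sum_Df(X\cap D)-f(X)\ge f[\mathcal P']-f(V)\ge0$. The claim follows.

Next we show that
$$
\tau(X)=\tau(V)\iff I(C_j;V\setminus C_j\mid X_j)=0\ \text{ for all }j.\tag{5}
$$
By (3), the $j$th mutual information equals $\tau(V)-\tau(X_j\cup(V\setminus C_j))$, which is at most $\tau(V)-\tau(X)$. This gives the forward implication. For the other, enlarge $X$ to $V$ by filling one block at a time. By (3), filling $C_j$ raises $\tau$ by $I(C_j;W\mid X_j)$ for some $W\subseteq V\setminus C_j$, and this is at most $I(C_j;V\setminus C_j\mid X_j)=0$.

By (4) and (5), equation (1) holds with
$$
\mathcal A_j=\{A\in\mathcal B: A\subseteq C_j,\ I(C_j;V\setminus C_j\mid A)=0\}.
$$

### (b) implies (c)

Since $V\in\mathcal B$, we have $C_j\in\mathcal A_j$ for all $j$. Each $\mathcal A_j$ is closed under unions. Indeed, if $A,A'\in\mathcal A_j$, then $A\cup(V\setminus C_j)$ and $A'\cup(V\setminus C_j)$ are intersecting members of $\mathcal B$. Their union is a member cut by $\mathcal P$, so $A\cup A'\in\mathcal A_j$ by (1).

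Fix a finite field $\mathbb F$. The source has two independent parts.

1. Let $\mathcal B^\circ$ be the family of non-singleton members of $\mathcal B$ that lie inside a block. Put an independent parity source of weight $n$ on each $A\in\mathcal B^\circ$.
2. Choose $\mathsf S_1,\dots,\mathsf S_m\in\mathbb F$ uniformly subject to $\sum_j\mathsf S_j=0$. For each $j$ and each $A\in\mathcal A_j$, give every user of $A$ one share in $\mathbb F$. The shares are uniform subject to having sum $\mathsf S_j$, with fresh randomness for each $A$.

Let $t_j(X)$ be the number of members of $\mathcal A_j$ contained in $X$. If $A\not\subseteq X$, the shares that $X$ holds from $A$ are uniform and independent of everything else $X$ holds. If $A\subseteq X$, they amount to $\mathsf S_j$ and $|A|-1$ fresh symbols. Any $m-1$ of the secrets are independent and determine the last. Counting symbols gives
$$
T(X)=n\,\big|\{A\in\mathcal B^\circ:A\subseteq X\}\big|+\sum_j\max\{t_j(X)-1,0\}+\big[\,t_j(X)\ge1\text{ for all }j\,\big].\tag{6}
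$$
We evaluate $I(X)$ for $|X|\ge2$ in three cases.

*Case $X\in\mathcal B^\circ$.* Every partition in $\Pi'(X)$ cuts the parity source on $X$ and has gap at least $n$. So $I(X)>1$.

*Case $X\in\mathcal B$, cut by $\mathcal P$.* Here $X_j\in\mathcal A_j$ for all $j$. A partition that cuts some $X_j$ has gap at least $n$. A partition in $\Pi'(X)$ that cuts no $X_j$ has at most $m$ blocks, and it has gap exactly 1, from the last term of (6). Taking $\{X_1,\dots,X_m\}$ shows that $I(X)=1/(m-1)$.

*Case $X\notin\mathcal B$.* Partition $X$ into the maximal members of $\mathcal B$ inside it. There are at least two. This partition cuts no member of $\mathcal B^\circ$ contained in $X$. For each $j$, all members of $\mathcal A_j$ contained in $X$ lie in one part, since $\mathcal A_j$ is closed under unions. If $t_j(X)\ge1$ for all $j$, then (1) shows that this part is the same for all $j$. So each term of (6) contributes zero to the gap, and $I(X)=0$.

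The second case includes $X=V$. Hence $I(V)=1/(m-1)$ and $\mathcal C_{\rm ACO}=\mathcal B$. Taking $m-1$ independent copies of the source makes $I(V)=1$, and then $\mathcal C_{\rm NCO}=\mathcal C_{\rm ACO}=\mathcal B$. ∎

## Appendix C: Proof of Lemma III.5

Let $\Sigma_1$ be the sum of the total correlations of the three rows and three columns. Their partitions into singletons give $\Sigma_1\ge12\gamma$. Let $\Sigma_2$ be the sum of $I(L;L')$ over the six pairs consisting of two rows or of two columns.

Suppose a packet is held by $p$ of the nine users, who occupy $r$ rows and $s$ columns. It contributes $2p-r-s$ to $\Sigma_1$ and $\binom r2+\binom s2$ to $\Sigma_2$. Since $2p\le2rs\le r^2+s^2$, summing over the packets gives $\Sigma_1\le2\Sigma_2$. So one of the six pairs has $I(L;L')\ge\gamma$, and $L\cup L'\in\mathcal B_\gamma$ by Lemma II.1(c). ∎

## Appendix D: Proof of Lemma IV.1

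For a set function $\varphi$, write $\varphi(u\mid X)=\varphi(X+u)-\varphi(X)$. List the users as $u_1,\dots,u_n$ in the order
$$
v,\ v',\ a_1,\ w_2,\ a_2,\ \dots,\ w_\ell,\ a_\ell,\ (\text{all }z_{ij}),\ y,
$$
and put $U_t=\{u_1,\dots,u_t\}$. Let $K_j=E_j\cup\{w_2,\dots,w_j\}$, with $K_1=\{a_1\}$. For $X\subseteq E$, let $X^+=X\cup\{z_{ij}:a_i,a_j\in X\}$.

### The family of $H_M$

The total correlation of $H_M$ is
$$
T_M(X)=\nu(X\cap E)+\sum_{A\subseteq X}\omega(A),
$$
where $A$ runs over the sets in the table. The family $\mathcal B=\mathcal B(M)$ has the following properties.

**(B1)** *No pair belongs to $\mathcal B$.* Since $M$ is simple, $T_M$ vanishes on pairs.

**(B2)** *The sets of types 1, 3 and 4 belong to $\mathcal B$. So do $V$ and $X^+$ for every nonempty $X\subseteq E$.* Each set $A$ of these types has $\omega(A)=|A|-1$. The second sentence follows from Lemma II.1(b).

**(B3)** *$\{v,v',a_1,a_2\}\notin\mathcal B$.* Separating $a_2$ from the other three users gives gap 0.

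**(B4)** *For $j\ge2$, $K_{j-1}+w_j\notin\mathcal B$ and $K_j\in\mathcal B$.* Separating $w_j$ from $K_{j-1}$ gives gap 0. For $K_j$, use induction on $j$ and apply Lemma II.1(c) to $K_{j-1}$, $\{w_j\}$ and $\{a_j\}$. The partition into these three sets has gap $\nu_j+(2-\nu_j)=2$. Each grouping of them into two blocks cuts $\{a_1,w_j,a_j\}$ and has gap at least 1.

**(B5)** *For $\emptyset\ne X\subseteq E$ and $a\in E\setminus X$, we have $X^++a\in\mathcal B$ if and only if $\nu(a\mid X)=1$.* No set of the table that contains $a$ lies in $X^++a$. So the mutual information between $a$ and $X^+$ is $\nu(a\mid X)$, and Lemma II.1(c) applies.

The increments $T_M(u_t\mid U_{t-1})$ are 0 for $t=2$, then 2 for $3\le t<n$, and 3 for $t=n$. Hence $T_M(V)=2n-3$, and the partition into singletons gives $I(V)<2$. By (B2), $I(V)\ge1$. Therefore $\mathcal C_{\rm NCO}(H_M)=\mathcal B$.

### An arbitrary realization

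Now let $H$ and $k$ be as in the lemma, so that $\mathcal B_k(H)=\mathcal B$. For nonempty $X$ define the integer
$$
e(X)=\sum_{i\in X}H(i)-H(X)-(k-1)(|X|-1),
$$
and put $e[\mathcal P]=\sum_{C\in\mathcal P}e(C)$. Equation (2) is the assertion that $e=\nu$ on the nonempty subsets of $E$.

The function $e$ vanishes on singletons, and
$$
X\in\mathcal B\iff e(X)-e[\mathcal P]\ge|\mathcal P|-1\ \text{ for all }\mathcal P\in\Pi(X).\tag{7}
$$
In particular, $e\le0$ on pairs, by (B1) and integrality. For nonempty $X$ and $u\notin X$ we have three rules.

**(R1)** $e(u\mid X)=I(u;X)-k+1$ is nondecreasing in $X$.

**(R2)** If $X+u\in\mathcal B$, then $e(u\mid X)\ge1$. If $X\in\mathcal B$ and $X+u\notin\mathcal B$, then $e(u\mid X)\le0$. The first statement follows from (7), and the second from Lemma II.1(c) and integrality.

**(R3)** If $X\notin\mathcal B$ and $X+u\in\mathcal B$, then $e(u\mid X)\ge2$. Indeed, some $\mathcal P\in\Pi(X)$ has $e(X)-e[\mathcal P]\le|\mathcal P|-2$, while (7) applied to $\mathcal P\cup\{\{u\}\}$ gives $e(X+u)-e[\mathcal P]\ge|\mathcal P|$.

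*Step 1: lower bounds on the increments.* Let $\mu_t=e(u_t\mid U_{t-1})$ for $t\ge2$. We claim that
$$
\mu_2+\mu_3\ge2,\qquad\mu_t\ge2\quad(3\le t<n),\qquad\mu_n\ge3.\tag{8}
$$
The first sum is $e(\{v,v',a_1\})$, which is at least 2 by (B2) and (7).

The middle bounds follow from (R3) and (R1). Take $X=\{v,v'\}$ for the users $a_1$ and $w_j$. Take $X=K_{j-1}+w_j$ for $a_j$ with $j\ge2$, and $X=\{a_i,a_j\}$ for $z_{ij}$. In each case $X$ precedes the user in the order, and the hypotheses of (R3) hold by (B1), (B2) and (B4).

For the last bound, (R1), (R2) and (B1)–(B3) give
$$
e(\{v,v',a_2\})\le e(\{v,v'\})+e(a_2\mid\{v,v',a_1\})\le0.
$$
On the other hand, $e(\{v,v',a_2,y\})\ge3$ by (B2) and (7). So $\mu_n\ge3$ by (R1).

*Step 2: the bounds are tight.* Since $I(V)<k+1$ and $e$ is integer-valued, some $\mathcal P\in\Pi'(V)$ satisfies
$$
e(V)-e[\mathcal P]\le2|\mathcal P|-3.\tag{9}
$$
We show that $\mathcal P$ consists of singletons. Put $\lambda_t=0$ if $u_t$ is the first user of its block $C$, and $\lambda_t=e(u_t\mid U_{t-1}\cap C)$ otherwise. Then
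$$
e(V)-e[\mathcal P]=\sum_{t=2}^n(\mu_t-\lambda_t).
$$
If $u_t$ is not first in its block, its term is nonnegative by (R1). If $u_t$ is first or second in its block, its term is at least $\mu_t$, because $e\le0$ on pairs.

Suppose $u_1$ and $u_2$ lie in the same block. The first users of the other blocks all have index at least 3, so the sum is at least $2(|\mathcal P|-1)$. This contradicts (9).

Hence $u_1$ and $u_2$ lie in different blocks. The set $F$ of users that are first or second in their blocks then contains $u_1,u_2,u_3$. By (8), the sum is at least $2+2(|F|-3)=2|F|-4$. With (9) this gives $|F|\le|\mathcal P|$, so no block has a second user.

Now (9) reads $e(V)\le2n-3$, whereas (8) gives $e(V)=\sum_t\mu_t\ge2+2(n-4)+3=2n-3$. Therefore
$$
\mu_t=2\qquad(4\le t<n).\tag{10}
$$

*Step 3: reading off the closure operator.* Let $u_t=z_{ij}$ and $\{a_i,a_j\}\subseteq S\subseteq U_{t-1}$. By (R3), (R1) and (10),
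$$
2\le e(z_{ij}\mid\{a_i,a_j\})\le e(z_{ij}\mid S)\le\mu_t=2.\tag{11}
$$
In particular $e(\{a_i,a_j\})=e(\{a_i,a_j,z_{ij}\})-2\ge0$. So $e$ vanishes on all pairs in $E$.

Let $\emptyset\ne X\subseteq E$ and $a\in E\setminus X$. By (R1), $e(a\mid X)\ge0$. Add the users of $X^+\setminus X$, in the listed order, to $X$ and to $X+a$. By (11), each addition raises $e$ by exactly 2 in both cases. Hence $e(a\mid X)=e(a\mid X^+)$. Now (B2), (B5) and (R2) give
$$
e(a\mid X)\ge\nu(a\mid X),\quad\text{with equality whenever }\nu(a\mid X)=0.\tag{12}
$$

*Step 4: reading off the ranks.* Let $j\ge2$. By (R1) and (10), $e(a_j\mid K_{j-1}+w_j)\le2$. By (B4) and (R2), $e(w_j\mid K_{j-1})\le0$ and $e(w_j\mid K_{j-1}+a_j)\ge1$. Computing $e(K_j)-e(K_{j-1})$ in both orders,
$$
e(a_j\mid K_{j-1})=e(w_j\mid K_{j-1})+e(a_j\mid K_{j-1}+w_j)-e(w_j\mid K_{j-1}+a_j)\le1.
$$
So $e(a_j\mid E_{j-1})\le1$ by (R1), and (12) gives $e(a_j\mid E_{j-1})=\nu_j$. Summing over $j$ yields $e(E)=\nu(E)$.

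By (12), the function $e-\nu$ is nondecreasing on the nonempty subsets of $E$. It vanishes on the singletons and on $E$, so it vanishes on all of them. This is (2). ∎

## Appendix E: Proof of Theorem IV.2

### Three standard facts

Call random variables $(\mathsf Q_g)$ a *$d$-ary representation* of a loopless matroid if each is uniform on $d\ge2$ values and $H(\mathsf Q_X)=\rho(X)\log d$ for all $X$.

*Uniformity* (see [18]). If a simple matroid without coloops has $H(\mathsf Q_X)=\lambda\rho(X)$ with $\lambda>0$, then $(\mathsf Q_g)$ is a $d$-ary representation for some $d$.

To see this, take a circuit $C$ and distinct $g,g'\in C$. The variables indexed by $C-g$ are independent and determine $\mathsf Q_g$, and likewise for $g'$. Factoring the probability of a point $x$ in the support of $\mathsf Q_C$ in these two ways gives $\Pr(\mathsf Q_g=x_g)=\Pr(\mathsf Q_{g'}=x_{g'})$. Since the matroid is simple, $\mathsf Q_g$ and $\mathsf Q_{g'}$ are independent, so every pair of their values occurs. Hence both are uniform. Every element lies in a circuit, and all variables have entropy $\lambda$, so the claim follows.

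*Gluing.* Let $N_1,N_2$ be simple matroids whose ground sets meet in one element $p$. Their parallel connection [15, Section 7.1] is a simple matroid that restricts to $N_1$ and $N_2$. It is connected if both are. Write $X_i$ for the part of a set $X$ in $N_i$. The rank of $X$ is $\rho_1(X_1+p)+\rho_2(X_2+p)-1$ if $X_1$ or $X_2$ spans $p$, and is $\rho_1(X_1)+\rho_2(X_2)$ otherwise.

Given $d$-ary representations of $N_1$ and $N_2$, identify the two copies of $\mathsf Q_p$ and make the representations independent given $\mathsf Q_p$. In the first case of the rank formula, $\mathsf Q_X$ determines $\mathsf Q_p$. In the second, $\mathsf Q_{X_1}$, $\mathsf Q_{X_2}$ and $\mathsf Q_p$ are independent. In both cases $H(\mathsf Q_X)$ is $\log d$ times the stated rank, so we obtain a $d$-ary representation of the parallel connection. If both representations are $c$-linear over $\mathbb F$ and the identification is linear, the result is $c$-linear over $\mathbb F$.

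*Double Markov lemma* [19, Problem 16.25]. If finite random variables satisfy $I(\mathsf C;\mathsf A\mid\mathsf B)=I(\mathsf C;\mathsf B\mid\mathsf A)=0$, then some $\mathsf Q$ is both a function of $\mathsf A$ and a function of $\mathsf B$, and satisfies $I(\mathsf C;\mathsf A,\mathsf B\mid\mathsf Q)=0$.

### The construction

At each $g\in G$, attach two copies of $U_{2,3}$ to $N$ by parallel connection. Call their ground sets $L_g+g$ and $L'_g+g$, where $L_g$ and $L'_g$ are pairs of new elements. Then add a coloop $o$. The result is a simple matroid $M$ on a set $E$ of $5|G|+1$ elements. Its rank function $\rho$ extends that of $N$ and satisfies
$$
\rho(L_g)=\rho(L_g+g)=\rho(L'_g)=\rho(L'_g+g)=2,\qquad\rho(L_g\cup L'_g)=\rho(L_g\cup L'_g+g)=3.\tag{13}
$$
Put $\mathcal F_N=\mathcal B(M)$. Part (a) follows from Lemma IV.1.

### From a representation to a source

A parity source of weight 1 represents $U_{2,3}$ over any nontrivial finite abelian group. So if $N$ is $c$-linear over $\mathbb F$, gluing shows that $M$ is too. Adding the parity sources of the table, with symbols in $\mathbb F^c$, gives a $c$-linear source with entropy function $H_M$.

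If $N$ is entropic, uniformity and gluing give a $d$-ary representation of $M$. By taking independent copies we may assume $d\ge q$. Measure entropy in base $q$. Let $\mathsf J$ be an independent bit with $\Pr(\mathsf J=1)=1/\log_qd$, and let $\mathsf J'$ be a further independent finite variable with $H(\mathsf J')=1-H(\mathsf J)$.

Give $(\mathsf J,\mathsf J')$ to all users. Give each $a\in E$ its variable from the representation if $\mathsf J=1$, and a constant otherwise. Add the parity sources of the table, with symbols in $\mathbb Z/q\mathbb Z$. Every nonempty set $X$ then has entropy $H_M(X)+1$. This source is integral, and every MMI exceeds that of $H_M$ by exactly 1. Its non-asymptotic family is therefore $\mathcal F_N$.

### From a source to a representation

Let $\mathsf Z_V$ be an integral source with $\mathcal C_{\rm NCO}=\mathcal F_N$. By (2), for pairwise disjoint nonempty $A,B,C\subseteq E$,
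$$
\begin{aligned}
I(A;B)&=\rho(A)+\rho(B)-\rho(A\cup B)+k-1,\\
I(A;B\mid C)&=\rho(A\cup C)+\rho(B\cup C)-\rho(C)-\rho(A\cup B\cup C).
\end{aligned}\tag{14}
$$

For each $g\in G$ we find a variable $\mathsf Q_g$ of entropy $k$ that is both a function of $\mathsf Z_g$ and a function of $\mathsf Z_{L_g}$. For a $c$-linear source, take the intersection of the two spaces of linear forms. Its entropy is $I(g;L_g)=k$.

For a general source, (13) and (14) show that any two of $\mathsf Z_g$, $\mathsf Z_{L_g}$ and $\mathsf Z_{L'_g}$ are independent given the third. Let $\mathsf Q_g$ be given by the double Markov lemma with $\mathsf C=\mathsf Z_{L'_g}$. Then $H(\mathsf Q_g\mid\mathsf Z_{L'_g})\le I(g;L_g\mid L'_g)=0$, and so
$$
H(\mathsf Q_g)=I(\mathsf Q_g;\mathsf Z_{L'_g})=I(L_g+g;L'_g)=k.
$$

In both cases, $\mathsf Q_g$ is a common function of $\mathsf Z_g$ and $\mathsf Z_{E-g}$, and $I(g;E-g)=k$ by (14). Hence $\mathsf Z_g$ and $\mathsf Z_{E-g}$ are independent given $\mathsf Q_g$. For every function $\mathsf R$ of $\mathsf Z_{E-g}$, it follows that
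$$
H(\mathsf Z_g,\mathsf R)=H(\mathsf Q_g,\mathsf R)+H(g)-k.
$$
Use this to replace $\mathsf Z_g$ by $\mathsf Q_g$ in $H(\mathsf Z_X,\mathsf Z_o)$, for one $g\in X$ at a time. Together with (2), we obtain
$$
H(\mathsf Q_X\mid\mathsf Z_o)=\rho(X+o)-\rho(\{o\})=\rho(X)\qquad(X\subseteq G).\tag{15}
$$

For a $c$-linear source, (15) says that the images of the spaces $\mathsf Q_g$ in the quotient by $\mathsf Z_o$ form a $c$-linear representation of $N$. This proves (b).

For a general source, let $H_z$ be the entropy function of $\mathsf Q_G$ given $\mathsf Z_o=z$, where $z$ has positive probability. If $B$ is a basis of $X$ in $N$, then $\sum_{g\in B}H_z(g)-H_z(B)$ and $H_z(X)-H_z(B)$ are nonnegative. By (15), both have mean zero over $z$. Thus
$$
H_z(X)=\sum_{g\in B}H_z(g)\qquad\text{for every }z.
$$
If $g$ and $g'$ lie in a circuit $C$, comparing its bases $C-g$ and $C-g'$ gives $H_z(g)=H_z(g')$. Since $N$ is connected, any two elements lie in a circuit. Hence $H_z=\lambda_z\rho$ on the subsets of $G$, for some $\lambda_z\ge0$. By (15) the mean of $\lambda_z$ is 1, so some $\lambda_z$ is positive and $N$ is entropic. This proves (c). ∎

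## Appendix F: Proof of Corollary IV.3

We reduce the problems of [9] and [10] to simple connected matroids. Given a matroid, delete its loops and all but one element of each parallel class, and then delete the coloops. These operations do not affect whether the matroid is entropic, or whether it is $c$-linear over $\mathbb F$. If nothing remains, it has both properties.

Otherwise, call the result $N_0$. Each component of $N_0$ is simple and has at least three elements. Join the components by successive parallel connections to obtain a simple connected matroid $N$.

A $d$-ary representation of $N_0$ or of $N$ restricts to $d$-ary representations of all the components, with the same $d$. Conversely, such representations of the components give one of $N_0$ by taking them independent, and one of $N$ by gluing. By the uniformity fact of Appendix E, $N_0$ is entropic if and only if $N$ is. The same argument shows that $N_0$ is $c$-linear over $\mathbb F$ if and only if $N$ is.

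By Theorem IV.2, an algorithm for either problem in the corollary, applied to $\mathcal F_N$, would decide the corresponding property of the given matroid. This contradicts [9, Theorem 1.2] for the first problem and [10, Theorem 1.3] for the second. ∎

## References

[1] I. Csiszár and P. Narayan, "Secrecy capacities for multiple terminals," *IEEE Trans. Inf. Theory*, vol. 50, no. 12, pp. 3047–3061, 2004.

[2] S. El Rouayheb, A. Sprintson, and P. Sadeghi, "On coding for cooperative data exchange," in *Proc. IEEE Inf. Theory Workshop*, Cairo, 2010.

[3] C. Chan, A. Al-Bashabsheh, Q. Zhou, N. Ding, T. Liu, and A. Sprintson, "Successive omniscience," *IEEE Trans. Inf. Theory*, vol. 62, no. 6, pp. 3270–3289, 2016.

[4] N. Ding, R. A. Kennedy, and P. Sadeghi, "A practical approach for successive omniscience," arXiv:1701.06290, 2017.

[5] N. Ding, P. Sadeghi, and T. Rakotoarivelo, "Part II: A practical approach for successive omniscience," arXiv:1912.11814, 2019.

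[6] C. Chan, A. Al-Bashabsheh, J. Ebrahimi, T. Kaced, and T. Liu, "Multivariate mutual information inspired by secret-key agreement," *Proc. IEEE*, vol. 103, no. 10, pp. 1883–1913, 2015.

[7] C. Chan, A. Al-Bashabsheh, Q. Zhou, T. Kaced, and T. Liu, "Info-clustering: A mathematical theory for data clustering," arXiv:1605.01233, 2016.

[8] S. Dugowson, "A Brunnian theorem for finite families of random variables," arXiv:2502.16997, 2025. First stated in arXiv:1407.5920, Proposition 12.

[9] L. Kühne and G. Yashfe, "On entropic and almost multilinear representability of matroids," arXiv:2206.03465, 2022.

[10] L. Kühne and G. Yashfe, "Representability of matroids by $c$-arrangements is undecidable," arXiv:1912.06123, 2019.

[11] R. Dougherty, C. Freiling, and K. Zeger, "Networks, matroids, and non-Shannon information inequalities," *IEEE Trans. Inf. Theory*, vol. 53, no. 6, pp. 1949–1969, 2007.

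[12] A. Postnikov, "Permutohedra, associahedra, and beyond," *Int. Math. Res. Not.*, no. 6, pp. 1026–1106, 2009.

[13] H. Narayanan, "Convolution and Dilworth truncation of submodular functions," *J. Indian Inst. Sci.*, vol. 75, pp. 25–47, 1995.

[14] J. Benaloh and J. Leichter, "Generalized secret sharing and monotone functions," in *Advances in Cryptology (CRYPTO '88)*, 1990, pp. 27–35.

[15] J. Oxley, *Matroid Theory*, 2nd ed. Oxford University Press, 2011.

[16] G. Laman, "On graphs and rigidity of plane skeletal structures," *J. Eng. Math.*, vol. 4, pp. 331–340, 1970.

[17] P. D. Seymour, "On secret-sharing matroids," *J. Combin. Theory Ser. B*, vol. 56, pp. 69–73, 1992.

[18] F. Matúš, "Matroid representations by partitions," *Discrete Math.*, vol. 203, pp. 169–194, 1999.

[19] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed. Cambridge University Press, 2011.
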